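# How Many Prices Does the VCG Outcome Reveal? Tight Bounds for General and Substitutes Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie, Constantin and Parkes proved that a protocol verifying the Vickrey-Clarke-Groves (VCG) outcome must reveal universal competitive equilibrium prices. We determine how many independent numbers these prices contain. For $n\ge3$ agents with arbitrary valuations over $r$ allocations, the answer is exactly $(n-1)(r-1)+\min\{\lfloor n/2\rfloor,r-1\}$. For combinatorial auctions with $m$ distinct goods and gross substitutes valuations, where $m$ prices verify efficiency, the answer is $\Theta(m\cdot\min\{n,m/\log m\})$. Pricing each marginal economy separately is therefore optimal up to a constant factor for $n\le m/\log m$, and it is wasteful by a logarithmic factor for $n\ge m$.

## 1 Introduction

A combinatorial auction (CA) that charges VCG payments has to learn more than an efficient allocation. It must also learn how much the other agents would gain if any one winner left. Lahaie, Constantin and Parkes [2005] identified the form this information takes. Their main theorem states that a communication protocol realizes the VCG outcome exactly when its messages determine *universal competitive equilibrium* (UCE) prices. These are prices that clear both the full economy and every economy with one agent removed.

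That theorem places the prices in $\mathbb R^{nr}$, where $n$ is the number of agents and $r$ the number of allocations. It does not say how much of this space a protocol has to use. The question matters most when efficiency alone is cheap to verify. With $m$ goods and gross substitutes valuations, $m$ item prices certify efficiency, while the naïve certificate for VCG uses another $m$ prices for every winner.

We give two quantitative forms of the theorem. The first holds in its original generality. The revealed UCE prices can always be chosen from a fixed finite union of subspaces of dimension at most
$$(n-1)(r-1)+\min\{\lfloor n/2\rfloor,\ r-1\},$$
and for $n\ge3$ this number cannot be lowered (Theorem 1).

The second, our main result, concerns gross substitutes. For $n\ge3$, verifying the VCG outcome, or equivalently a UCE, takes
$$\Theta\big(m\cdot\min\{n,\ m/\log m\}\big)$$
numbers (Theorem 2). If $n\to\infty$ and $n=o(m/\log m)$, it takes $(1+o(1))nm$ numbers, so the naïve certificate is optimal even in its leading constant. For the lower bound, we show that removing a winner who holds only $O(\log m)$ goods can force $\Omega(m)$ new prices to be revealed. For the upper bound, we show that the prices associated with much smaller winners satisfy many linear relations.

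**Related Work.** Nisan and Segal [2006] showed that verifying efficiency reveals supporting prices. Parkes [2002] and Mishra and Parkes [2007] showed that UCE prices determine VCG payments. The closest work is by Lahaie and Parkes [2008]. They proved that VCG payments add no overhead for a single item or for unit-demand agents. They also proved that, with multiple units of each commodity, the naïve protocol is asymptotically optimal in several parameter ranges. To our knowledge, the order of growth for substitutes over distinct goods was not known. Lahaie and Lubin [2026] construct UCE prices of dimension $n(n+m)$ for substitutes, matching the auction of Ausubel [2006]. Theorem 2 shows that this is asymptotically optimal for $1\ll n\ll m/\log m$, and improves on it for $n\gg m/\log m$.

The general cost of computing payments was studied by Fadel and Segal [2009]. Babaioff *et al.* [2008] obtained a factor-$n$ gap for a specially constructed choice rule. Dobzinski and Ron [2021] obtained exponential gaps in bits, including one for welfare maximization with exponentially long values. We count numbers, so the gap here does not come from their length.

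Our proofs borrow several ideas. Enlarging prices until they are maximal follows Segal [2007]. Placing free parameters on a pattern with no large complete block was used by Kim and Roush [2006] and Shitov [2017] to separate notions of tropical rank, and our random pattern is Shitov's. The restriction to small sets of rows in Lemma 2 is inspired by the matroids of Balcan and Harvey [2011]. Lemma 4 is a form of the principle that points of a low-dimensional tropical linear space have low tropical rank (see Develin *et al.* [2005]). Lemma 6(a) is an analogue of the sparse preservers for disjoint paths of Bilò *et al.* [2021].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $\Gamma$ a set of $r$ allocations. Agent $i$ has a valuation $v_i:\Gamma\to\mathbb R$ and quasi-linear utility. For $j\in N\cup\{0\}$, *economy $j$* consists of the agents other than $j$. Economy $0$ is the main economy, and the rest are the marginal economies. Write
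$$V_j(v)=\max_{\gamma\in\Gamma}\sum_{i\ne j}v_i(\gamma).$$
An allocation attaining this maximum is *efficient* in economy $j$. The *Vickrey rule* accepts any pair $(\hat\gamma,q)$ in which $\hat\gamma$ is efficient in the main economy and $q_j=V_j(v)-\sum_{i\ne j}v_i(\hat\gamma)$ for all $j\in N$.

In a CA, an allocation assigns disjoint bundles from a set $G$ of $m$ goods. Each valuation then depends only on the agent's own bundle, is monotone, and vanishes on $\emptyset$.

### 2.1 UCE Prices

**Definition 1** *Prices $p=(p_i)_{i\in N}$, with $p_i:\Gamma\to\mathbb R$,* support *$\gamma$ in economy $j$ if $\gamma$ maximizes $v_i-p_i$ for every $i\ne j$ and also maximizes $\sum_{i\ne j}p_i$. The pair $(\hat\gamma,p)$ is a* UCE *if $p$ supports $\hat\gamma$ in the main economy and supports some allocation in each marginal economy.*

Adding up these conditions shows that a supported allocation is efficient. It also shows that prices supporting one allocation in an economy support all of its efficient allocations.

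### 2.2 Protocols and Dimension

We use the nondeterministic model of Nisan and Segal [2006]. Lower bounds in this model apply to all deterministic elicitation schemes, since a transcript can serve as a message.

**Definition 2** *A* protocol *on a product domain of valuations has a set $W$ of messages. For each $w\in W$ and each agent $i$, it specifies a nonempty set $R_i(w)$ of valuations that accept $w$. The sets $R(w)=\prod_iR_i(w)$ must cover the domain. An outcome function on $W$* realizes *a rule if the outcome of each $w$ is valid for every $v\in R(w)$.*

**Definition 3** *Fix a class of valuations. Let $\mathrm{msg}(K)$ be the least number of messages needed to realize the Vickrey rule when valuations belong to the class and take values in $\{0,\dots,K\}$. The* dimension *of the Vickrey rule on the class is*
$$\limsup_{K\to\infty}\frac{\log \mathrm{msg}(K)}{\log K}.$$

Thus dimension counts numbers of the same precision as the values, and it needs no regularity assumption on protocols. Our lower bounds also hold for the limit inferior. Our upper bounds also apply to real valuations, with messages consisting of a label from a finite set and the stated number of reals.

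We will repeatedly use the fact that a $d$-dimensional subspace has $d$ coordinates that vary freely and determine all the others. In particular, it contains $O(K^d)$ integer points with entries of size $O(K)$.

### 2.3 Substitutes Valuations

We identify sets with their indicator vectors. We write $e_a$ for a unit vector and $|x|$ for the sum of the coordinates of $x$. The *domain* of $f:\mathbb Z^E\to\mathbb R\cup\{-\infty\}$ is the set where it is finite. All domains below are finite and nonempty.

The function $f$ is *M-concave* if, whenever $x,x'$ are in its domain and $x_a>x'_a$, there is a $b$ with $x_b<x'_b$ such that
$$f(x)+f(x')\le f(x-e_a+e_b)+f(x'+e_a-e_b).\tag{1}$$
It is *M$^\natural$-concave* if its *lift*, obtained by appending a coordinate constrained to equal $-|x|$, is M-concave. We use the following standard facts.

- **S1.** A valuation satisfies gross substitutes if and only if it is M$^\natural$-concave [Fujishige and Yang, 2003]. We call these *substitutes valuations*. They include additive and unit-demand valuations.
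- **S2.** M-concave functions, and separable concave functions on boxes, are M$^\natural$-concave. Both M-concavity and M$^\natural$-concavity are preserved by translation, adding an affine function, restriction to a box, and the convolution $(f\,\square\,f')(x)=\max_y[f(y)+f'(x-y)]$. The restriction of an M$^\natural$-concave function to $|x|\le c$ is M$^\natural$-concave, and its restriction to $|x|=c$ is M-concave [Murota, 2003, Chapter 6].
- **S3.** A function whose domain consists of all $\rho$-element subsets of $E$ is M-concave if the exchange property (1) holds for pairs $B,B'$ with $|B\setminus B'|=2$ [Murota, 2003, Theorem 6.4].
- **S4.** Let $n\ge3$. Let $U_j(y)$ be the maximum welfare in economy $j$ when each good $g$ is assigned to exactly $y_g$ distinct agents. For substitutes valuations,
$$p^j(g)=U_j(\mathbf 1+e_g)-U_j(\mathbf 1)\tag{2}$$
gives the smallest Walrasian prices of economy $j$ [Gul and Stacchetti, 1999]. At these item prices, every efficient allocation of economy $j$ gives each of its agents a utility-maximizing bundle.

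Finally, call a set of positions in a matrix *$s$-free* if it contains no complete $s\times s$ submatrix. By the theorem of Kővári, Sós and Turán [1954], an $s$-free set in a $\nu\times m$ matrix has size at most
$$(s-1)^{1/s}\nu m^{1-1/s}+(s-1)m\ \le\ 2\nu m^{1-1/s}+sm.\tag{3}$$

## 3 Communication Requirements for General Valuations

In this section valuations may have externalities. Adding a constant to $v_i$ or to $p_i$ changes neither equilibria nor VCG payments, so we may normalize both at the chosen allocation.

**Lemma 1** *Suppose $v_i(\hat\gamma)=p_i(\hat\gamma)=0$ for all $i$. Then $(\hat\gamma,p)$ is a UCE for $v$ if and only if $v\le p$, $V_0(p)=0$, and $V_j(p)=V_j(v)$ for all $j\in N$. In that case the VCG payments are $q_j=V_j(p)$.*

**Proof.** The first two conditions say exactly that $p$ supports $\hat\gamma$ in the main economy. Given these, each agent's maximum utility is zero. So $p$ supports $\gamma$ in economy $j$ if and only if $v_i(\gamma)=p_i(\gamma)$ for all $i\ne j$ and $\sum_{i\ne j}p_i(\gamma)=V_j(p)$. Since $v\le p$, such a $\gamma$ exists if and only if $V_j(v)=V_j(p)$. The normalization gives $q_j=V_j(v)$. □

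Replacing $\mathcal P$ by $\mathbb R^{nr}$ in the equivalence below recovers Theorem 2 of Lahaie *et al.* [2005].

**Theorem 1** *Let $n\ge2$ and $d=(n-1)(r-1)+\min\{\lfloor n/2\rfloor,r-1\}$. There is a finite union $\mathcal P\subseteq\mathbb R^{nr}$ of subspaces of dimension at most $d$ with the following property. For every protocol on any product domain, and every $h:W\to\Gamma$, these statements are equivalent:*

*(i) there are payments $q:W\to\mathbb R^n$ such that $(h,q)$ realizes the Vickrey rule;*

*(ii) there are prices $p:W\to\mathcal P$ such that $(h(w),p(w))$ is a UCE for every $w$ and every $v\in R(w)$.*

*For $n\ge3$ and unrestricted valuations, $d$ cannot be replaced by a smaller number, and the Vickrey rule has dimension exactly $d$.*

**Proof.** Lemma 1 shows that (ii) implies (i).

Assume (i), and fix a message $w$ with outcome $(\hat\gamma,q)$. Put $q_0=0$ and normalize all valuations at $\hat\gamma$. As in Nisan and Segal [2006] and Lahaie *et al.* [2005], begin with the envelopes $\bar p_i(\gamma)=\sup_{v_i\in R_i(w)}v_i(\gamma)$. Because $R(w)$ is a product,
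$$V_j(\bar p)=\sup_{v\in R(w)}V_j(v)=q_j\qquad(j=0,\dots,n).$$
The case $j=0$ shows that $\bar p$ is finite. Hence $\bar p$ satisfies the constraints
$$\sum_{i\ne j}p_i(\gamma)\le q_j\qquad(j=0,\dots,n;\ \gamma\in\Gamma).\tag{4}$$

Raise the coordinates with $\gamma\ne\hat\gamma$, one at a time, as far as (4) allows. The resulting $p$ satisfies $p\ge\bar p$ and $V_j(p)=q_j$ for all $j$. By Lemma 1, $(\hat\gamma,p)$ is a UCE throughout $R(w)$. Moreover, every coordinate of $p$ now occurs in a tight constraint.

For each $j\in N$, choose $\gamma_j$ such that constraint $(j,\gamma_j)$ is tight. For each $\gamma\ne\hat\gamma$, mark at most one coordinate:

- if $\gamma$ was chosen for no agent, mark $p_1(\gamma)$;
- if it was chosen for exactly one agent $j$, mark $p_j(\gamma)$;
- otherwise mark nothing.

The last case occurs at most $\min\{\lfloor n/2\rfloor,r-1\}$ times. So at most $d$ coordinates with $\gamma\neq\hat\gamma$ are unmarked. No marked coordinate occurs in $q_j=\sum_{i\ne j}p_i(\gamma_j)$. Each marked coordinate is then determined, through a tight constraint, by $q$ and the unmarked coordinates. Thus $p$ is the image of at most $d$ numbers under one of finitely many linear maps. Let $\mathcal P$ be the union of the images of all these maps. This proves (ii).

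To bound the dimension of the Vickrey rule, apply this construction to the protocol that reveals the whole profile. Values in $\{0,\dots,K\}$ yield integer prices in $[-K,nK]$, and $\mathcal P$ contains $O(K^d)$ such vectors. Now use messages that list such a vector together with a revenue-maximizing allocation for each economy. Each agent checks that the allocations of its economies maximize its utility. This verifies a UCE, so the dimension is at most $d$.

For the lower bounds, let $n\ge3$ and $k=\min\{\lfloor n/2\rfloor,r-1\}$. List the allocations as $\delta_0,\dots,\delta_{r-1}$. Define a base profile as follows. At $\delta_a$, for $1\le a\le k$, agents $2a-1$ and $2a$ have value $-2$, and one other agent has value $3$. All remaining values are zero. Let $\mathcal F$ consist of the profiles $u$ that are within $1/(3n)$ of the base profile in every coordinate and satisfy
$$u_i(\delta_0)=0\ \text{ for all } i,\qquad \sum_iu_i(\delta_a)=0\ \text{ for all } a>k.$$
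This set has nonempty interior in a subspace of dimension $kn+(r-1-k)(n-1)=d$.

Let $u\in\mathcal F$. In the main economy, $\delta_0$ and all $\delta_a$ with $a>k$ are efficient, since the other allocations have negative welfare. For $1\le a\le k$, allocation $\delta_a$ is efficient in economies $2a-1$ and $2a$: its welfare there is at least $2/3$, and every other allocation has welfare at most $1/3$. So for each agent $i$, every allocation is efficient in some economy containing $i$.

UCE prices must support all these allocations, which forces $u_i-p_i$ to be constant. Thus $u_i=p_i-p_i(\delta_0)$. It follows that $\mathcal F$ lies in a linear image of any admissible $\mathcal P$, which must therefore contain a subspace of dimension at least $d$. By (ii), it also follows that distinct members of $\mathcal F$ never share a message. The same holds for the profiles $Ku/8+\lfloor K/2\rfloor$ with $u\in\mathcal F$, and $\Omega(K^d)$ of these take values in $\{0,\dots,K\}$. □

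Efficiency alone takes $(n-1)(r-1)$ prices in this setting. Payments cost one further number for each allocation that must be verified in two different marginal economies. The overhead is small because efficiency already reveals almost everything.

## 4 Communication Requirements for Substitutes

Let $D(n,m)$ be the dimension of the Vickrey rule in CAs with $n\ge3$ agents, $m$ goods and substitutes valuations.

### 4.1 Forcing New Prices in Each Marginal Economy

We first construct a substitutes valuation that stores a large matrix. Each row of the matrix will appear as a vector of marginal values once the agent holds a small set of goods associated with that row.

**Lemma 2** *Let $s\ge2$ and $\rho=5s$. Let $A$ be a nonnegative matrix with column set $E$, where $|E|\ge\rho$, whose positive entries form an $s$-free set. For a $\rho$-element set $B\subseteq E$ and a set $J$ of at most $\rho$ rows, put*
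$$\mathrm{mc}(J,B)=\min_{\sigma:J\to B\text{ injective}}\ \sum_{j\in J}A_{j\sigma(j)},\qquad \varphi(B)=\max_{|J|<s}\mathrm{mc}(J,B).$$
*Then $-\varphi$ is M-concave.*

**Proof.** We first claim that
$$\mathrm{mc}(J,B)\le\varphi(B)\quad\text{whenever }|J|\le4s.\tag{5}$$
By duality for the assignment problem, $\mathrm{mc}(J,B)$ is the maximum of $\sum_{j\in J}\alpha_j-\sum_{g\in B}\beta_g$ subject to $\alpha_j-\beta_g\le A_{jg}$ and $\beta\ge0$. Take an optimal matching and an optimal dual solution. At least $s$ columns of $B$ are unmatched, and complementary slackness gives $\beta_g=0$ on them. Every row in $J'=\{j\in J:\alpha_j>0\}$ is therefore positive on all these columns, so $|J'|<s$. Discarding the other rows leaves a feasible dual solution for $J'$ of no smaller value. Hence $\mathrm{mc}(J,B)\le\mathrm{mc}(J',B)\le\varphi(B)$.

Next, $-\mathrm{mc}(J,\cdot)$ is M-concave for each fixed $J$. Indeed, any function whose domain is the set of unit vectors satisfies (1). Convolve the functions $e_g\mapsto-A_{jg}$, for $j\in J$, with $\rho-|J|$ copies of $e_g\mapsto0$. Restricting the result to $\{0,1\}^E$ gives $-\mathrm{mc}(J,\cdot)$, so S2 applies.

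Now let $|B\setminus B'|=2$ and $a\in B\setminus B'$. The two choices of $b\in B'\setminus B$ give four sets of the form $B-a+b$ or $B'+a-b$. For each of them choose a set of rows attaining $\varphi$, and let $J$ be the union of these sets of rows. Then $|J|\le4s$. Since $\mathrm{mc}$ is nondecreasing in its first argument, (5) shows that $\mathrm{mc}(J,\cdot)=\varphi$ on all four sets. For some $b\in B'\setminus B$ we therefore have
$$\begin{aligned}\varphi(B)+\varphi(B')&\ge\mathrm{mc}(J,B)+\mathrm{mc}(J,B')\\&\ge\mathrm{mc}(J,B-a+b)+\mathrm{mc}(J,B'+a-b)\\&=\varphi(B-a+b)+\varphi(B'+a-b).\end{aligned}$$
The lemma follows from S3. □

We use this function in a market where each of $t$ marginal economies compares one row of two privately held matrices.

**Lemma 3** *Let $s\ge2$, $1\le t\le n-2$, and $\ell=m-5s(t+1)\ge1$. Let $P$ be an $s$-free set of positions in a $t\times\ell$ matrix, and let $K\ge4sm$. There are at least $(K/(4sm))^{|P|}$ profiles of substitutes valuations, with values in $\{0,\dots,K\}$, such that no two share a message in any protocol for the Vickrey rule. No two of them share UCE prices either.*

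**Proof.** Put $\rho=5s$, $Q=\lfloor K/(4sm)\rfloor$ and $H=sQ$. Divide the goods into sets $T_1,\dots,T_t$ of size $\rho-1$, single goods $z_1,\dots,z_t$, and a set $X$ of size $\ell+\rho$. Fix $X_0\subset X$ of size $\rho$, and identify the columns of $P$ with $X\setminus X_0$. Let $\mathcal A$ be the set of matrices with rows $1,\dots,t$, columns $X$ and entries in $\{0,\dots,Q\}$ that vanish outside $P$.

Each pair $A,A'\in\mathcal A$ defines a profile with $t+2$ active agents. Any further agents have the zero valuation.

*Agents $1,\dots,t$.* Agent $j$ is additive. It values each good in $T_j+z_j$ at $4H$ and all other goods at zero.

*Alice.* She has one slot for each $x\in X$. Slot $x$ values good $x$ at $2H$, each good $z_j$ at $2H+A'_{jx}$, and all other goods at zero. Her value for a bundle is the maximum weight of a matching of its goods to slots. This is a convolution of unit-demand valuations, so it is a substitutes valuation. Her marginal values are at most $3H$.

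*Bob.* Extend $A$ to the columns $E=X\cup T_1\cup\dots\cup T_t$ by making row $j$ equal to $Q$ on $T_j$ and zero on every other $T_l$. Each new column has just one positive entry, so the positive entries remain $s$-free. With $\varphi$ as in Lemma 2, Bob's valuation is
$$v_{\rm Bob}(S)=\max_{B\subseteq E,\ |B|=\rho}\big[H|B\cap S|-\varphi(B)\big].$$
Up to the constant $\rho H$, this is the convolution of $-\varphi$ with the separable concave function $y\mapsto H\sum_g\min\{y_g,0\}$ on $\{-1,0,1\}^G$, restricted to bundles. It is therefore M$^\natural$-concave. It is monotone, with marginal values at most $H$, and $v_{\rm Bob}(S)\le H\min\{|S|,\rho\}$. Since $\varphi\ge0$ and $\varphi(X_0)=0$, we have $v_{\rm Bob}(\emptyset)=0$ and $v_{\rm Bob}(X)=\rho H$.

For $x\in X$ we have $\varphi(T_j+x)=A_{jx}$. This is because $x$ is a cheapest column for row $j$, and any set of fewer than $s$ other rows can be matched into $T_j$ at no cost. Since $A_{jx}<H$,
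$$v_{\rm Bob}(T_j+x)=\rho H-A_{jx}.$$
All values in the profile are integers bounded by $4Hm\le K$.

We now compute the payments. By the bounds on marginal values, agent $l\le t$ receives $T_l+z_l$ in every efficient allocation of every economy containing it. In the main economy Alice receives all of $X$, because she values each of these goods at $2H$. She pays $v_{\rm Bob}(X)=\rho H$, and agents who receive nothing pay zero.

In economy $j$, for $1\le j\le t$, the goods left for Alice and Bob are $X\cup T_j\cup\{z_j\}$. We may give $T_j$ to Bob and $z_j$ to Alice, since nobody else values them. Suppose Bob receives $Y\subseteq X$ and Alice receives the rest of $X$. Their joint value is

- at most $2H|X|+Q+(\rho-1)H$ if $Y=\emptyset$;
- exactly $2H|X|+\rho H+A'_{jx}-A_{jx}$ if $Y=\{x\}$;
- at most $2H(|X|-1)+Q+\rho H$ if $|Y|\ge2$.

The middle case with $x\in X_0$ beats the other two. Hence
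$$q_j=\rho H+\max_{x\in X}\,(A'_{jx}-A_{jx}).\tag{6}$$
Each maximum is nonnegative. So the total revenue equals $(t+1)\rho H$ if and only if $A'\le A$.

Consider the $(Q+1)^{|P|}$ profiles of the form $(A,A)$. If $(A,A)$ and $(A',A')$ accept the same message, so do $(A,A')$ and $(A',A)$. All four then have revenue $(t+1)\rho H$, which forces $A=A'$.

Finally, suppose $(A,A)$ and $(A',A')$ share UCE prices, and fix $x_0\in X_0$. In both profiles, the allocation with $Y=\{x_0\}$ is efficient in economy $j$, for each $1\le j\le t$, so the prices support it. Each condition in Definition 1 involves at most one valuation. The prices therefore support this allocation in the two mixed profiles as well. All the maxima in (6) then vanish for both mixed profiles, and again $A=A'$. □

### 4.2 Compressing the Certificates of Small Winners

We start from the following form of the naïve protocol. A *certificate* lists:

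1. an allocation $S^0$ of all goods in the main economy and, for each *winner* $j$ (an agent with $S^0_j\ne\emptyset$), an allocation $S^j$ of all goods in economy $j$;
2. item prices $p^j$ for each of these economies;
3. the value $v_i(B)$ for each distinct pair $(i,B)$ such that $B=S_i^j\ne\emptyset$ for some $j$.

Agent $i$ accepts if its listed values are correct and, for each listed $j\ne i$, bundle $S^j_i$ maximizes its utility at prices $p^j$. If all agents accept, then each $S^j$ is efficient in its economy. The listed values then determine the winners' payments, and the other agents pay zero.

By S4, efficient allocations with the prices (2) always give an accepted certificate. For values in $\{0,\dots,K\}$, all its numbers lie in $\{0,\dots,K\}$. Thus
$$D(n,m)\le(n+1)(m+\min\{n,m\}).\tag{7}$$

To improve on this, we show that both the prices and the values are highly redundant. Both redundancies come from one exchange argument.

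**Lemma 4** *Let $f$ be M$^\natural$-concave with domain in $\mathbb Z^E_{\ge0}$, let $Y\subseteq E$, and let $c\ge0$ be an integer. Call $a\in Y$* selected *if there is a $z\in\mathbb Z^E_{\ge0}$ with $|z|=c$ such that $f(z+e_a)$ is finite and strictly exceeds $f(z+e_b)$ for every other $b\in Y$. Then at most $c+1$ elements are selected.*

**Proof.** Assume that some element is selected. Among the vectors in the domain with sum $c+1$, choose $z^*$ to maximize $\sum_{a\in Y}z^*_a$ and, subject to that, to maximize $f$. It suffices to show that $z^*_a>0$ for every selected $a$.

Suppose that $z$ selects $a$ and $z^*_a=0$. By S2 we can apply (1) to $z+e_a$ and $z^*$. This gives $b\ne a$ with
$$f(z+e_a)+f(z^*)\le f(z+e_b)+f(z^*+e_a-e_b).$$
The last term is finite. The choice of $z^*$ therefore implies that $b\in Y$ and that $f(z^*+e_a-e_b)\le f(z^*)$. Hence $f(z+e_b)\ge f(z+e_a)$, a contradiction. □

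Fix an efficient $S^0$ and let $k_i=|S^0_i|$. Removing a small winner cannot make any other bundle much larger.

**Lemma 5** *Let $j\in N$, and let $y=\mathbf 1$ or $y=\mathbf 1+e_g$. Then $U_j(y)$ is attained by an assignment that gives each agent $i\ne j$ at most $k_i+k_j+1$ goods.*

**Proof.** Define
$$Z(y,-a)=\max\Big\{\sum_iv_i(S_i):\ \sum_iS_i=y,\ |S_i|=a_i\text{ for all }i\Big\}.$$
This is the convolution of the lifts of the valuations, each with its own extra coordinate, so it is M-concave. Let $a^0=(k_i)_{i\in N}$. Among the assignments attaining $U_j(y)$, choose one whose size vector $a$ is closest to $a^0$ in $\ell_1$ distance. Here $a_j=0$.

Suppose $a_i<k_i$ for some $i\ne j$. Apply (1) to $(y,-a)$ and $(\mathbf 1,-a^0)$ at coordinate $i$. Since $y\ge\mathbf 1$, the partner coordinate is an agent $l$ with $a_l>k_l$, and in particular $l\ne j$. We obtain
$$Z(y,-a)+Z(\mathbf 1,-a^0)\le Z(y,-a-e_i+e_l)+Z(\mathbf 1,-a^0+e_i-e_l).$$
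The last term is at most $Z(\mathbf 1,-a^0)$, by efficiency of $S^0$. So the size vector $a+e_i-e_l$ also attains $U_j(y)$, and it is closer to $a^0$. This is a contradiction.

Thus the differences $a_i-k_i$, for $i\ne j$, are nonnegative. They sum to $|y|-m+k_j\le k_j+1$. □

**Lemma 6** *Suppose each economy $j$ has a unique efficient allocation $S^j$ of all goods. Let $J$ be a nonempty set of winners with $k_j\le k$ for all $j\in J$.*

*(a) Each good is held by at most $2k+2$ different agents across the allocations $S^j$, $j\in J$.*

*(b) Every $(2k+3)\times(2k+3)$ submatrix of the price matrix $(p^j(g))_{j\in J,\,g\in G}$ given by (2) has two distinct perfect matchings of equal weight.*

**Proof.** Put $c=2k+1$. For each $i\in J$, introduce a coordinate $z_i\ge0$. Let $f_i(S,z_i)=v_i(S)$ if $|S|+z_i\le c$, and let it be $-\infty$ otherwise. For $i\notin J$, let $f_i=v_i$. These functions are M$^\natural$-concave by S2.

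Setting $z=ce_j$ forces agent $j$ to receive nothing, and it limits each other agent in $J$ to $c$ goods. By Lemma 5, these limits do not reduce $U_j(\mathbf 1)$ or $U_j(\mathbf 1+e_g)$.

(a) Fix a good $g$. In each $f_i$, rename the coordinate of $g$ as a private coordinate $y_i$. Convolve the $f_i$ and fix the supply of every other good at one. This gives an M$^\natural$-concave function $f(y,z)$ with nonnegative domain. The value $f(e_i,ce_j)$ is the best welfare in economy $j$, under the size limits, when $g$ goes to agent $i$. By uniqueness of $S^j$, it is strictly maximized by the agent who holds $g$ in $S^j$. Now apply Lemma 4 with $Y$ the set of $y$-coordinates.

(b) Now let $f(y,z)$ be the convolution of the original $f_i$, evaluated at $(\mathbf 1+y,z)$ and restricted to $y\in\mathbb Z^G_{\ge0}$. It is M$^\natural$-concave, and
$$f(e_g,ce_j)=U_j(\mathbf 1)+p^j(g).$$
Suppose a submatrix of order $c+2$, with column set $Y$, has a unique perfect matching $\sigma$ of maximum weight. Lower its matched entries by some $\eta>0$ small enough that $\sigma$ stays optimal. Assignment duality then gives numbers $\alpha_j$ and $\beta_g$ such that, for each row $j$ of the submatrix,
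$$p^j(\sigma(j))-\beta_{\sigma(j)}=\alpha_j+\eta,\qquad p^j(g)-\beta_g\le\alpha_j\quad(g\in Y,\ g\ne\sigma(j)).$$
Hence all $c+2$ elements of $Y$ are selected for the function $f(y,z)-\sum_{g\in Y}\beta_gy_g$. This contradicts Lemma 4. □

**Lemma 7** *$D(n,m)=O(m^2/\log m)$, uniformly in $n$.*

**Proof.** A *format* specifies the allocations of a certificate and a subspace containing its vector of numbers. We exhibit finitely many formats, each of dimension $O(m^2/\log m)$, such that every profile accepts a certificate with prices (2) in one of them. The list will not depend on $K$, so the lemma follows by counting integer points.

First suppose that efficient allocations are unique, as in Lemma 6. Let $L=\log_2m$. At most $m/L$ winners have $k_j>L$. Their economies and the main economy contribute at most $2m(1+m/L)$ numbers.

The other winners are covered by the classes $J_k=\{j:k/2<k_j\le k\}$, where $k=1,2,4,\dots$ and $k<2L$. With $\nu_k=|J_k|$, we have
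$$\sum_kk\nu_k\le2m,\qquad\sum_kk\le4L.\tag{8}$$

*Prices of class $J_k$.* Let $s=2k+3\le5k$. For every $s\times s$ submatrix of the price matrix, the format records one equation supplied by Lemma 6(b). There are finitely many ways to do this. The equations define a subspace, and we choose coordinates that vary freely on it and determine the rest. These coordinates form an $s$-free set, since every $s\times s$ submatrix satisfies a nontrivial linear equation. Now $m^{-1/s}=2^{-L/s}\le s/L$. By (3), the subspace has dimension at most
$$10k\nu_km/L+5km.$$

*Values of class $J_k$.* Let $C_i=\bigcup_{j\in J_k}S^j_i$. By Lemma 6(a), $\sum_i|C_i|\le(2k+2)m\le4km$. So at most $8km/L$ agents have $|C_i|>L/2$, and each of them contributes at most $\nu_k$ values. At most $4km$ agents have $1\le|C_i|\le L/2$, and each of them receives at most $2^{L/2}=\sqrt m$ distinct bundles. The number of values is thus at most
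$$8k\nu_km/L+4km^{3/2}.$$

Summing with (8), the format has dimension at most
$$38m^2/L+O(m^{3/2}L)=O(m^2/\log m).$$

It remains to remove the uniqueness assumption. Add to each $v_i$ the additive valuation with item values $\varepsilon\omega_{ig}$, where the $\omega_{ig}$ are distinct powers of two. This preserves substitutes. For all but finitely many $\varepsilon>0$, distinct allocations have distinct welfare. Choose a sequence of such $\varepsilon$ tending to zero along which the format is constant. The values and the prices (2) are continuous in the profile, while subspaces and acceptance conditions are closed. The original profile therefore accepts a certificate in the same format. □

### 4.3 The Tight Bound

**Theorem 2** *For all $n\ge3$ and all sufficiently large $m$,*
$$D(n,m)=\Theta\big(m\cdot\min\{n,\ m/\log m\}\big),$$
*with absolute constants. If $n\to\infty$ and $n=o(m/\log m)$, then $D(n,m)=(1+o(1))nm$. The same bounds hold for protocols that verify a UCE.*

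**Proof.** The upper bounds follow from (7) and Lemma 7. The statement about UCE follows from Theorem 1 and Lemma 1.

For the lower bounds, let $0<\varepsilon\le1/2$ and $s=\lceil2\ln m/\varepsilon\rceil$, and let $t$ and $\ell$ be as in Lemma 3. Include each position of a $t\times\ell$ matrix independently with probability $1-\varepsilon$. The expected number of complete $s\times s$ submatrices is at most
$$m^{2s}e^{-\varepsilon s^2}\le1.$$
Delete one position from each of them. For some outcome, this leaves an $s$-free set $P$ with $|P|\ge(1-\varepsilon)t\ell-1$. Lemma 3 now gives
$$D(n,m)\ge(1-\varepsilon)\,t\,\big(m-5s(t+1)\big)-1.\tag{9}$$

For the first claim, take $\varepsilon=1/2$ and $t=\min\{n-2,\lfloor m/(20s)\rfloor\}$. For large $m$ we have $t\ge1$ and $5s(t+1)\le m/2$. So (9) is at least $tm/4-1$, which has the required order.

For the second claim, take $t=n-2$ and $\varepsilon=\sqrt{n\ln m/m}=o(1)$. Then $5s(t+1)=O(\varepsilon m)$, and (9) equals $(1-o(1))nm$. □

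The lower bound does not require high precision. For every $K\ge m^2$, Lemma 3 gives $\Omega(m\min\{n,m/\log m\}\log K)$ bits. Its proof applies even to protocols that verify only the seller's total revenue.

The construction also gives a bound for randomized protocols. With $Q=1$, testing whether $A'\le A$ is the set disjointness problem on $P$, which requires $\Omega(|P|)$ bits with bounded error [Kalyanasundaram and Schnitger, 1992]. Computing the VCG revenue with bounded error thus takes $\Omega(m\min\{n,m/\log m\})$ bits, already for integer values of size $O(m\log m)$.

## 5 Conclusions and Future Work

We have measured the UCE prices that a VCG protocol must reveal. For unrestricted valuations, they exceed the prices needed for efficiency by at most $\lfloor n/2\rfloor$ numbers. For substitutes, they exceed the $m$ Walrasian prices by a factor of $\Theta(\min\{n,m/\log m\})$.

Several questions remain. We have not determined the leading constant when $n$ is of order $m/\log m$ or larger. The certificate of Lemma 7 includes a discrete format whose length is negligible only for large $K$, so the exact bit complexity for polynomially bounded values is open. It would also be useful to know whether an iterative auction can find such a compressed certificate without first eliciting the uncompressed one.

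## References

[Ausubel, 2006] L M Ausubel. An efficient dynamic auction for heterogeneous commodities. *American Economic Review*, 96:602–629, 2006.

[Babaioff *et al.*, 2008] M Babaioff, L Blumrosen, M Naor, and M Schapira. Informational overhead of incentive compatibility. In *Proc. ACM Conf. on Electronic Commerce*, 2008.

[Balcan and Harvey, 2011] M-F Balcan and N J A Harvey. Learning submodular functions. In *Proc. ACM Symp. on Theory of Computing*, 2011.

[Bilò *et al.*, 2021] D Bilò, G D'Angelo, L Gualà, S Leucci, G Proietti, and M Rossi. Finding single-source shortest $p$-disjoint paths: fast computation and sparse preservers. arXiv:2106.12293, 2021.

[Develin *et al.*, 2005] M Develin, F Santos, and B Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*. Cambridge University Press, 2005.

[Dobzinski and Ron, 2021] S Dobzinski and S Ron. The communication complexity of payment computation. In *Proc. ACM Symp. on Theory of Computing*, 2021.

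[Fadel and Segal, 2009] R Fadel and I Segal. The communication cost of selfishness. *Journal of Economic Theory*, 144:1895–1920, 2009.

[Fujishige and Yang, 2003] S Fujishige and Z Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28:463–469, 2003.

[Gul and Stacchetti, 1999] F Gul and E Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.

[Kalyanasundaram and Schnitger, 1992] B Kalyanasundaram and G Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5:545–557, 1992.

[Kim and Roush, 2006] K H Kim and F W Roush. Kapranov rank vs. tropical rank. *Proc. American Mathematical Society*, 134:2487–2494, 2006.

[Kővári *et al.*, 1954] T Kővári, V T Sós, and P Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

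[Lahaie and Lubin, 2026] S Lahaie and B Lubin. Iterative Vickrey auctions via linear programming. arXiv:2507.03252, version of July 2026.

[Lahaie and Parkes, 2008] S Lahaie and D C Parkes. On the communication requirements of verifying the VCG outcome. In *Proc. ACM Conf. on Electronic Commerce*, pages 78–87, 2008.

[Lahaie *et al.*, 2005] S Lahaie, F Constantin, and D C Parkes. More on the power of demand queries in combinatorial auctions: Learning atomic languages and handling incentives. In *Proc. Int. Joint Conf. on Artificial Intelligence*, 2005.

[Mishra and Parkes, 2007] D Mishra and D C Parkes. Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory*, 132:335–366, 2007.

[Murota, 2003] K Murota. *Discrete Convex Analysis*. SIAM, 2003.

[Nisan and Segal, 2006] N Nisan and I Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129:192–224, 2006.

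[Parkes, 2002] D C Parkes. Price-based information certificates for minimal-revelation combinatorial auctions. In *Agent Mediated Electronic Commerce IV*, pages 103–122, 2002.

[Segal, 2007] I Segal. The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory*, 136:341–378, 2007.

[Shitov, 2017] Y Shitov. A separation between tropical matrix ranks. arXiv:1712.03071, 2017.
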